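\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cc}{\mathfrak{c}}
\newcommand{\fs}{\mathfrak{s}}
\newcommand{\upsi}{\underline{\psi}}
\newcommand{\sprod}[2]{\left\langle #1, #2 \right\rangle}

\begin{document}

\title{A short proof of asymptotic consensus in the Hegselmann-Krause model
with agents slower than their signals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Haskovec and Rodriguez Cartabia showed that the Hegselmann-Krause model with
finite speed of information propagation $\cc$ reaches consensus whenever the
influence function is positive and the speeds of the agents are bounded by a
constant smaller than $\cc$. We give a short, self-contained proof of their
theorem in full generality, with an explicit exponential rate. The proof
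compares positions within a time window that shrinks together with the group,
and evaluates the differential equation at a single instant.
\end{abstract}

\section{Introduction}\label{sec:intro}

This note concerns the Hegselmann-Krause model \cite{HK} in the form proposed by
Haskovec \cite{H-finite}, where signals travel with a finite speed $\cc>0$.
There are $N\ge2$ agents, with positions $x_i(t)\in\R^d$, $d\ge1$, labelled by
$i\in[N]:=\{1,\dots,N\}$. The signal from agent $j$ that reaches agent $i$ at
time $t$ has been under way for a time $\tau_{ij}(t)\ge0$ determined by
\begin{equation}\label{eq:tau}
   \cc\,\tau_{ij}(t)=|x_i(t)-x_j(t-\tau_{ij}(t))|.
\end{equation}
Each agent is attracted to the positions
$\widetilde x_j^{\,i}:=x_j(t-\tau_{ij}(t))$ that it sees:
\begin{equation}\label{eq:HK}
   \dot x_i=\frac1{N-1}\sum_{j\ne i}
      \psi\bigl(|\widetilde x_j^{\,i}-x_i|\bigr)\,
      \bigl(\widetilde x_j^{\,i}-x_i\bigr),
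   \qquad i\in[N],\quad t>0.
\end{equation}
The past is prescribed,
\begin{equation}\label{eq:IC}
   x_i(t)=x_i^0(t),\qquad i\in[N],\quad t\le0.
\end{equation}
We work under the following assumptions.
\begin{itemize}
\item[(A1)] The influence function $\psi:[0,\infty)\to(0,1]$ is continuous, and
$\fs:=\sup_{r>0}r\psi(r)<\cc$.
\item[(A2)] The paths $x_i^0$ are Lipschitz continuous on $(-\infty,0]$, with
constants smaller than $\cc$.
\end{itemize}
The bound $\psi\le1$ only fixes the unit of time, because a positive continuous
$\psi$ with $\fs<\infty$ is bounded. We write $\sigma$ for the largest of $\fs$
and the Lipschitz constants in (A2), so that $\sigma<\cc$.

A solution is a family of continuous paths $x_i:\R\to\R^d$, differentiable for
$t>0$, that satisfy \eqref{eq:tau}--\eqref{eq:IC}. If $\psi$ is also uniformly
Lipschitz continuous, there is exactly one solution
\cite[Theorem 2.1]{H-finite}. Our argument applies to any given solution and
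does not use this result.

\section{Asymptotic consensus}\label{sec:cons}

A solution is said to reach asymptotic consensus if its diameter
\[
   d_x(t):=\max_{i,j\in[N]}|x_i(t)-x_j(t)|
\]
tends to zero as $t\to\infty$. Haskovec \cite{H-finite} proved this for $d=1$,
and for every $d$ when $\fs$ is small enough relative to $\cc$. Haskovec and
Rodriguez Cartabia \cite[Theorem 1]{HRC} removed the smallness condition. They
first confine the trajectories to a ball, which bounds the delays from above and
the weights from below. Adapting the method of \cite{RC}, they then show through
four lemmas that the diameter of the trajectories over a time window of fixed
length is nonincreasing, and contracts by a fixed factor every three windows.

Other arguments are available for the second stage. Proskurnikov and Calafiore
\cite{PC} treat linear consensus systems with bounded delays and time-dependent
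weights. For the velocities in the Cucker-Smale model with the delay law
\eqref{eq:tau}, Haskovec and Rodriguez Cartabia
\cite[Lemmas 6 and 7]{HRC-Doppler} recently gave a more direct contraction
argument. They prove that the convex hulls of the histories are nested and, for
bounded delays, apply the variation-of-constants formula twice to make them
shrink. Delays common to all pairs of agents are studied in
\cite{H-direct,CP}. The route to consensus for \eqref{eq:tau}--\eqref{eq:IC}
offered by \cite{HRC,HRC-Doppler,PC} thus consists of an invariance principle, a
uniform bound on the delays, and a separate convergence argument that integrates
the equation over time windows.

We replace these three steps by one comparison with an exponential function.
To state the result, put $S:=d_x(0)/(\cc-\sigma)$, choose any number
\begin{equation}\label{eq:D}
   D>\max_{i,j\in[N]}\ \max_{s,t\in[-S,0]}|x_i^0(t)-x_j^0(s)|,
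\end{equation}
and define the positive constants
\begin{equation}\label{eq:gamma}
   \upsi:=\frac1{N-1}\min_{0\le r\le D}\psi(r),
   \qquad
   \gamma:=\frac{\cc-\sigma}{\cc+2D}\,\upsi .
\end{equation}

\begin{theorem}\label{thm:main}
Let $N\ge2$ and $d\ge1$, and assume {\rm (A1)} and {\rm (A2)}. Then every
solution of \eqref{eq:tau}--\eqref{eq:IC} reaches asymptotic consensus, with
\[
   d_x(t)\le De^{-\gamma t}\qquad\text{for all } t\ge0.
\]
Moreover, there is a point $x_\infty\in\R^d$ such that
$|x_i(t)-x_\infty|\le\gamma^{-1}De^{-\gamma t}$ for all $i\in[N]$ and $t\ge0$.
\end{theorem}

The hypotheses of \cite[Theorem 1]{HRC} imply (A1) and (A2), so
Theorem~\ref{thm:main} contains that result. The rate obtained in \cite{HRC}
carries a factor that is exponentially small in the bound on the delays, and
\eqref{eq:gamma} has no such factor. We do not claim that $\gamma$ is sharp.

The idea is to bound distances by $\cc h$ on a time window of length $h$. By
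\eqref{eq:tau}, such a window contains all the delayed times that enter
\eqref{eq:HK}. Within it, however, no agent moves farther than $\sigma h$. Hence,
if $|x_i(t)-x_j(s)|$ reaches the bound $\cc h$, agent $i$ sees agent $j$ within
distance $\sigma h$ of the point $x_j(s)$, and is pulled toward that point by an
amount proportional to $(\cc-\sigma)h$. This allows $h$ to decrease
exponentially. The argument is specific to the delay law \eqref{eq:tau}, whereas
the second stage of \cite{HRC} works for general bounded continuous delays.

Several ingredients are borrowed. Distances between positions at two different
times are used in \cite{RC,HRC}. Examining the first contact with an exponential
barrier is the classical way to prove Halanay's inequality \cite{Halanay}; it was
applied in \cite{H-simple} to consensus with normalized weights and a common
delay. The elementary facts in Section~\ref{sec:prel} go back to
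\cite{H-finite}, see also \cite[Lemma 1]{HRC}, and we prove them again. What we
believe to be new is the use of one function as both the barrier and the length
of the window.

\section{Notation and preliminaries}\label{sec:prel}

Fix a solution, and denote the Euclidean scalar product by
$\sprod{\cdot}{\cdot}$. Each of the $N-1$ summands in \eqref{eq:HK} has norm at
most $\fs$, so every path $x_i$ is $\sigma$-Lipschitz on $\R$.

\begin{lemma}\label{lem:delay}
Let $i,j\in[N]$ and $t\ge0$.
\begin{itemize}
\item[\rm(a)] If $|x_i(t)-x_j(t-h)|\le\cc h$ for some $h\ge0$, then
$\tau_{ij}(t)\le h$.
\item[\rm(b)] We have $t-\tau_{ij}(t)\ge-S$.
\end{itemize}
\end{lemma}

\begin{proof}
Since $\sigma<\cc$, the function $h\mapsto\cc h-|x_i(t)-x_j(t-h)|$ is strictly
increasing. It vanishes at $\tau:=\tau_{ij}(t)$, which gives (a). In (b) we may
suppose that $\tau>t$. Then the triangle inequality through $x_i(0)$ and
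$x_j(0)$ yields $\cc\tau\le\sigma t+d_x(0)+\sigma(\tau-t)$, that is,
$\tau\le S$.
\end{proof}

By (b), the equations for $t\ge0$ never involve times before $-S$. We may
therefore redefine $x_i(t):=x_i(-S)$ for $t<-S$. The paths remain
$\sigma$-Lipschitz, and \eqref{eq:D} now gives
\begin{equation}\label{eq:past}
   |x_i(t)-x_j(s)|<D\qquad\text{for all } i,j\in[N] \text{ and } s,t\le0.
\end{equation}
For $t\in\R$ we set
\[
   \rho(t):=\frac D\cc\,e^{-\gamma t},
   \qquad
   F(t):=\max_{i,j\in[N]}\ \max_{t-\rho(t)\le s\le t}|x_i(t)-x_j(s)|.
\]
The function $F$ is continuous, as one sees by writing $s=t-\theta\rho(t)$ with
$\theta\in[0,1]$.

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

We claim that
\begin{equation}\label{eq:claim}
   F(t)<\cc\rho(t)\qquad\text{for all } t\in\R.
\end{equation}
For $t\le0$ this follows from \eqref{eq:past}. Suppose that it fails for the
first time at $T>0$, and put $h:=\rho(T)$ and $J:=[T-h,T]$. Then
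$F(T)=\cc h\le D$, so there are $i,j\in[N]$, a time $s\in J$ and a unit vector
$y$ with
\[
   x_i(T)-x_j(s)=\cc h\,y .
\]
Here $j\ne i$, because $|x_i(T)-x_i(s)|\le\sigma h<\cc h$.

For $t\in J$ let $t^*:=\max\{t,s\}\le T$. Since $\rho$ decreases, we have
$|t-s|\le h\le\rho(t^*)$, and therefore
\begin{equation}\label{eq:ball}
   |x_k(t)-x_j(s)|\le F(t^*)\le\cc\rho(t^*)\le\cc\rho(t)
   \qquad\text{for all } k\in[N],\ t\in J.
\end{equation}
In particular, the function $t\mapsto\sprod{x_i(t)-x_j(s)}{y}-\cc\rho(t)$ is
nonpositive on $J$ and vanishes at the right endpoint $T$. Its derivative there
is nonnegative, which means that
\begin{equation}\label{eq:lower}
   \sprod{\dot x_i(T)}{y}\ge-\gamma\cc h .
\end{equation}

We now bound the same quantity from above using \eqref{eq:HK}. For every $k$ we
have $|x_i(T)-x_k(T-h)|\le F(T)=\cc h$, so Lemma~\ref{lem:delay}(a) shows that
$t_k:=T-\tau_{ik}(T)$ lies in $J$. Equation \eqref{eq:HK} gives
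\[
   \sprod{\dot x_i(T)}{y}
   =\sum_{k\ne i}a_k\bigl(\sprod{x_k(t_k)-x_j(s)}{y}-\cc h\bigr)
   \le\sum_{k\ne i}a_k\bigl(|x_k(t_k)-x_j(s)|-\cc h\bigr),
\]
where $a_k:=\psi(\cc\tau_{ik}(T))/(N-1)$. As $\cc\tau_{ik}(T)\le\cc h\le D$,
these weights satisfy $\upsi\le a_k\le1/(N-1)$. For $k=j$, the Lipschitz bound
yields
\[
   |x_j(t_j)-x_j(s)|-\cc h\le-(\cc-\sigma)h .
\]
For the other $N-2$ indices, whose weights add up to less than $1$, we use
\eqref{eq:ball} and $\gamma h\le\gamma D/\cc\le1$ to get
\[
   |x_k(t_k)-x_j(s)|-\cc h
   \le\cc\rho(T-h)-\cc h
   =\cc h\,(e^{\gamma h}-1)
   \le2D\gamma h .
\]
Summing and recalling \eqref{eq:gamma}, we find
\[
   \sprod{\dot x_i(T)}{y}<2D\gamma h-\upsi\,(\cc-\sigma)h=-\gamma\cc h .
\]
This contradicts \eqref{eq:lower} and proves \eqref{eq:claim}. Hence
$d_x(t)\le F(t)<De^{-\gamma t}$ for all $t\ge0$.

Finally, \eqref{eq:claim} and Lemma~\ref{lem:delay}(a) give
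$\tau_{ij}(t)\le\rho(t)$ for all $i,j\in[N]$ and $t\ge0$. By \eqref{eq:tau} and
\eqref{eq:HK}, it follows that $|\dot x_i(t)|\le De^{-\gamma t}$ for $t>0$. So
each $x_i(t)$ converges and lies within $\gamma^{-1}De^{-\gamma t}$ of its limit.
The limits coincide because $d_x(t)\to0$. \qed

\end{document}
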